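\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Or}{\mathsf{O}}
\newcommand{\De}{\mathsf{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oe}{\mathcal{O}(\varepsilon)}
\newcommand{\fin}{f^{\mathrm{in}}}
\newcommand{\fout}{f^{\mathrm{out}}}

\title{Throughput collapse under real-time route recommendations:\\ sharp worst-case bounds for acyclic traffic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navigation apps can leave part of the traffic demand stranded at the entrance of a network. At equilibrium, this \emph{partial demand transfer} requires the demand to exceed the capacity of some road. We study it along trajectories, on acyclic networks with one origin, one destination, cell transmission dynamics and proportional non-FIFO junctions. We prove that, for every positive penetration rate (applied at each junction) and every $\eps>0$, there is a network with the following behavior. Each road can carry $1/\eps$ times the whole demand and every equilibrium transfers all of it. Yet, starting from empty roads, logit routing on exact and undelayed traffic data transfers at most a fraction $\eps$ of the demand in the long run. We also find the limit of this effect. If the demand and all capacities are at least $F$, any routing delivers at least $F/(1+m)$, where $m$ is the largest number of merges on a route. On every graph, this is the exact worst case of logit routing when all users are informed and the cell parameters and affine travel times range freely. The constructions use very short cells and steep travel time functions.
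\end{abstract}

\section{Introduction}

A navigation app closes a feedback loop around a road network: densities determine the displayed travel times, and these determine where drivers go. The effect of this loop is usually measured by the travel time at equilibrium. When roads have finite storage, there is a more basic question, namely how much traffic gets through at all.

Toso, Frasca and Kibangou \cite{source} raised this question for two parallel routes with supply and demand constraints. They proved that the densities converge to a unique equilibrium. They also showed that, when enough users follow the app, the equilibrium can exhibit \emph{partial demand transfer}: the recommended route saturates, and a queue grows forever at the origin. Their proof rests on monotonicity, which is lost when routes share roads. They left open both the long-run behavior of general networks and the characterization of partial demand transfer on them.

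In \cite{source}, demand is lost because a road is asked to carry more than its capacity. This suggests a design rule that looks safe: if every road can carry the entire demand, no recommendation should do harm. The rule is correct for constant routing ratios, and hence at every equilibrium. We show that under real-time recommendations it fails by an arbitrarily large factor, and we identify the feature of the graph that controls the failure.

\subsubsection*{Contribution}
We extend the model of \cite{source} to acyclic networks with one origin and one destination, by applying its inflow rule and its routing ratios at every junction. Let $\Phi$ be the demand and let all capacities be at least $F$. Let $m(\G)$ be the largest number of merges on a route of the graph $\G$, the destination excluded. There are three main results.

First, whatever the routing and the initial state, the long-run throughput is at least
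\[
\Big(\frac{1}{\min\{\Phi,F\}}+\frac{m(\G)}{F}\Big)^{-1}
\]
(Theorem~\ref{t:lower}). No convergence is assumed.

Second, for $\Phi\ge F$ and full penetration, logit recommendations come arbitrarily close to this bound on \emph{every} graph, for suitable cell parameters and affine travel times with free intercepts (Theorem~\ref{t:graph}). The worst-case throughput of $\G$ is therefore exactly $F/(1+m(\G))$.

Third, the loss persists at arbitrarily light load and at every positive penetration rate, with the logit ratios and the affine travel times used in \cite{source} (Theorem~\ref{t:light}). Here the graph is part of the construction. For example, there is a network in which each road can carry a hundred times the demand and every equilibrium is fully transferring, while a penetration rate of $1\%$ leaves $99\%$ of the demand at the origin. Both constructions start from the empty network.

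\subsubsection*{Related works}
Daganzo \cite{daganzo1998} observed that route choice and spillback can hold the flow at the capacity of one bottleneck while other routes stay unused. Partially transferring Wardrop equilibria of parallel networks are characterized in \cite{game}. The closest dynamical result is \cite{delay}, where delayed information causes oscillations and unsatisfied demand on two parallel routes. Parallel networks have $m(\G)=0$, so their throughput never falls below $\min\{\Phi,F\}$. App-induced oscillations are also studied in \cite{bianchin}, and stabilizing information signals for parallel routes in \cite{garjani}. Our junction rule is the non-FIFO proportional rule considered in \cite{lovisari}, where it is shown to be monotone for exogenous routing ratios.

With spillback, Nash flows over time have unbounded price of anarchy \cite{israel}. That result compares selfish flows with optimal ones, whereas our benchmark is the weakest road. For instantaneous shortest-path routing with point queues, Graf and Harks \cite{graf} bound the termination time, and a recent preprint reports that queues stay bounded below the min-cut capacity \cite[Sec.~10.42.1]{senge}. Point queues have unlimited storage, while the losses found here come from finite storage.

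Three ideas in our proofs have precedents. Minimizing over shifted cumulative counts goes back to Newell \cite{newell}. Servers that never work at the same time behave as a single one; this underlies the instabilities of \cite{kumar} and the virtual stations of \cite{dai} in multiclass queueing networks. Side roads that steer a large flow while carrying little of it appear in the lower bound of \cite{graf}.

\subsubsection*{Paper organization}
Section~\ref{s:model} presents the model. Section~\ref{s:lower} proves the throughput guarantees. Section~\ref{s:upper} states the matching results for logit routing and explains their mechanism. Section~\ref{s:end} concludes. The constructions and their proofs are in the appendices.

\section{Model description}\label{s:model}

Let $\G$ be a finite directed multigraph, whose links are called roads, with an origin $\Or$ and a destination $\De\neq\Or$. The following holds throughout.

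\begin{assum}[Network structure]\label{a:graph}
The graph $\G$ is acyclic, and each node lies on a path from $\Or$ to $\De$.
\end{assum}

A \emph{network on $\G$} is obtained by dividing each road into finitely many consecutive cells and assigning them the parameters described below. We regard cells as the links of the subdivided graph. Cell $l$ has length $L_l$, capacity $F_l$, critical density $C_l$, jam density $B_l>C_l$ and free-flow speed $v_l=F_l/C_l$. At density $x_l\in[0,B_l]$, its supply and demand are those of the cell transmission model \cite{daganzo1994},
\[
s_l=F_l\min\Big\{1,\frac{B_l-x_l}{B_l-C_l}\Big\},\qquad d_l=\min\{v_lx_l,F_l\}.
\]
We write $n_l=L_lx_l$ for the number of vehicles in the cell and $h_l=L_l/v_l$ for its free-flow time. Thus $d_l=\min\{n_l/h_l,F_l\}$.

The flow offered to a node $u\neq\Or$ is the sum $\Phi_u$ of the demands of the cells entering it. At the origin, $\Phi_\Or=\Phi$ is a positive constant. The cells leaving a node have routing ratios $R_l\ge0$ that sum to one. For $l$ leaving $u$ and $k$ entering $u\ne\De$,
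\begin{equation}\label{e:model}
\dot n_l=\fin_l-\fout_l,\qquad \fin_l=\min\{\Phi_uR_l,s_l\},\qquad
\fout_k=\frac{d_k}{\Phi_u}\sum_{l\text{ leaving }u}\fin_l ,
\end{equation}
with $\fout_k=0$ if $\Phi_u=0$. Cells entering $\De$ have $\fout_k=d_k$. Vehicles refused at the origin wait on an access road A, whose queue obeys $\dot n_A=\Phi-\sum_{l\text{ leaving }\Or}\fin_l$.

\subsection{Routing ratios and travel times}

Each cell has a positive, strictly increasing $C^1$ travel time $\tau_l(x_l)$. Let $\kappa_l(x)$ be the least current travel time among the paths to $\De$ that begin with $l$. For $l$ leaving $u$, the \emph{logit routing ratio} is
\begin{equation}\label{e:logit}
R_l=(1-\alpha)r^0_l+\alpha\,\frac{r^0_l\,e^{-\kappa_l/\eta}}{\sum_{k\text{ leaving }u}r^0_k\,e^{-\kappa_k/\eta}} .
\end{equation}
Here $\alpha\in[0,1]$ is the penetration rate, $\eta>0$ is the noise, and the fixed ratios $r^0_l>0$ sum to one at each node. The fraction $\alpha$ applies afresh at each junction; we do not track two classes of vehicles. The vector field \eqref{e:model}--\eqref{e:logit} is Lipschitz and leaves $\prod_l[0,B_l]$ invariant. On two parallel cells it is the logit model of \cite{source}.

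\begin{defi}[Affine and calibrated travel times]
Travel times are \emph{affine} if $\tau_l=a_lx_l/B_l+b_l$ with $a_l,b_l>0$. They are \emph{calibrated} if, in addition, $b_l=L_l/v_l$ for every cell.
\end{defi}

The stability theorem of \cite{source} allows general travel times, and its equilibrium analysis uses calibrated ones.

\subsection{Throughput and merge depth}

Let $Y(t)$ be the number of vehicles that reach $\De$ during $[0,t]$. The lower and upper \emph{throughputs} of a solution are
\[
\underline\theta=\liminf_{t\to\infty}Y(t)/t,\qquad \overline\theta=\limsup_{t\to\infty}Y(t)/t .
\]
Storage is finite, so $n_A(t)-\Phi t+Y(t)$ is bounded. If $\overline\theta<\Phi$, the demand is partially transferred and the queue grows linearly. Throughout, $F>0$ is a lower bound on all capacities and $\varphi=\min\{\Phi,F\}$.

\begin{defi}[Merge depth]
A \emph{merge} is a node other than $\De$ with at least two entering links. The \emph{merge depth} $m(\G)$ is the largest number of merges on a path from $\Or$ to $\De$.
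\end{defi}

Dividing roads into cells does not change the merge depth.

\section{Guaranteed throughput}\label{s:lower}

In this section the routing ratios need not have the form \eqref{e:logit}. We first show that the throughput can fall below $\varphi$ only if the ratios keep changing. Let $\bar f(t)$ be the static flow of value $\varphi$ from $\Or$ to $\De$ that splits according to $R(t)$ at every node.

\begin{prop}[Losses require varying recommendations]\label{p:var}
If the routing ratios are Lipschitz in time, every solution of \eqref{e:model} satisfies
\[
Y(t)\ \ge\ \varphi t-\sum_lh_l\Big(\varphi+\int_0^t|\dot{\bar f}_l|\Big).
\]
In particular, $\underline\theta\ge\varphi$ for constant ratios, and every equilibrium of \eqref{e:model}--\eqref{e:logit} transfers at least $\varphi$.
\end{prop}

\begin{proof}
By acyclicity, $\bar f_l\le\varphi\le F_l$. Put $z_l=(\bar f_l-d_l)^+$, and let $\sum_k$ run over the cells entering the tail of $l$. If $z_l>0$, the cell is in free flow. Then $s_l=F_l\geq\bar f_l$, and hence $\fin_l\ge\bar f_l-R_l\sum_kz_k$. Since $\fout_l\le d_l$,
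\[
h_l\dot z_l\le h_l|\dot{\bar f}_l|-z_l+R_l\textstyle\sum_kz_k .
\]
This also holds almost everywhere on $\{z_l=0\}$, where $\dot z_l=0$. Summing over $l$ cancels all the terms $z_l$ except those of the cells entering $\De$. These add up to at least $\varphi-\dot Y$. It remains to integrate and use $0\le z_l\le\varphi$.
\end{proof}

We now allow arbitrary variations. Call the origin and the merges \emph{roots}. The \emph{zone} of a root $u$ consists of the cells that can be reached from $u$ without crossing another merge. Let $\widehat F_u$ be the least capacity in the zone; for $u=\Or$, take the minimum of this number and $\Phi$. Define
\[
H=\max_{\Pi}\ \sum_{\text{roots }u\text{ on }\Pi}\frac1{\widehat F_u},
\]
where $\Pi$ runs over the paths from $\Or$ to $\De$.

\begin{thm}[Guaranteed throughput]\label{t:lower}
There is a constant $C$, depending only on the network and on $\Phi$, such that every solution of \eqref{e:model} with measurable routing ratios satisfies $Y(t)\ge t/H-C$. Hence
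\[
\underline\theta\ \ge\ \frac1H\ \ge\ \Big(\frac1\varphi+\frac{m(\G)}F\Big)^{-1}.
\]
\end{thm}

\begin{proof}
Call a node \emph{saturated} if $\fin_l=s_l$ for some cell $l$ leaving it. A node that is not saturated passes all the flow offered to it. Let $M_u(t)$ be the number of vehicles that have crossed $u$ by time $t$.

Fix a root $u$. Each cell of its zone is reached from $u$ by a unique path within the zone. A set $\mathcal S$ of cells of the zone, possibly empty, is \emph{rooted} if it contains this path for each of its cells. Define
\[
W_{\mathcal S}=M_u-\sum_{l\in\mathcal S}\big(n_l-h_l\widehat F_u\big),\qquad W_u=\min_{\mathcal S\text{ rooted}}W_{\mathcal S}.
\]
The derivative $\dot W_{\mathcal S}$ is the total flow that leaves $u$ or a cell of $\mathcal S$ and does not enter a cell of $\mathcal S$. So $W_u$ is Lipschitz and nondecreasing, and $W_u-M_u$ is bounded. For almost every $t$, we have $\dot W_u=\dot W_{\mathcal S}$ for every minimizer $\mathcal S$. We claim that, at such a time,
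\begin{quote}
if $u$ is saturated or $u=\Or$, then $\dot W_u\ge\widehat F_u$ or a merge at which the zone ends is saturated.
\end{quote}
Let $\mathcal S$ be a minimizer. A cell that can be added to $\mathcal S$, keeping it rooted, has $n_l\le h_l\widehat F_u$, and so $s_l=F_l\ge\widehat F_u$. A cell that can be removed has $n_l\ge h_l\widehat F_u$, and so $d_l\ge\widehat F_u$.

If $\mathcal S$ is empty, all cells leaving $u$ can be added. Either one of them receives its supply, or $u=\Or$ passes $\Phi$. In both cases $\dot W_u\ge\widehat F_u$. If $\mathcal S$ is not empty, take a removable cell $l$, with head $u'$. If $u'$ is not saturated, which includes $u'=\De$, then $\dot W_u\ge\fout_l=d_l\geq\widehat F_u$. If $u'$ is saturated and is not a merge, the cells leaving it can be added to $\mathcal S$. One of them receives its supply from $l$, and again $\dot W_u\ge\widehat F_u$. This proves the claim.

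Apply the claim at $\Or$, then at the saturated merge that it provides, and so on. By acyclicity, the process stops at a root with $\dot W_u\ge\widehat F_u$. Integrating,
\begin{equation}\label{e:work}
\sum_{\text{roots }u}M_u(t)/\widehat F_u\ \ge\ t-C_1 .
\end{equation}
Let $\iota_u=1/\widehat F_u$ at roots and $\iota_u=0$ at other nodes. Let $H_u$ be the largest sum of $\iota$ along a path from $u$ to $\De$. For each cell from $u$ to $u'$ we have $H_u\ge\iota_u+H_{u'}$. Multiply this by the number of vehicles that have entered the cell, which differs from the number that have left it by at most $L_lB_l$, and sum over the cells. The terms $M_uH_u$ cancel at all intermediate nodes, leaving $HM_\Or\ge\sum_u\iota_uM_u-C_2$. The result follows from \eqref{e:work}, because $M_\Or-Y$ is bounded.
\end{proof}

\begin{rem}[Other junction rules]
Besides conservation of vehicles and finite storage, the proof uses only that a node which is not saturated passes all the offered flow. It therefore also covers FIFO diverges and priority merges.
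\end{rem}

\section{Worst-case throughput for logit routing}\label{s:upper}

Proposition~\ref{p:var} involves the smallest capacity, while Theorem~\ref{t:lower} adds the inverse capacities along a route. One might expect that only an adversarial choice of the ratios could produce the second behavior. We show that the feedback \eqref{e:logit} produces it by itself.

\subsection{High demand}

\begin{thm}[Worst-case throughput of a graph]\label{t:graph}
Let $\G$ satisfy Assumption~\ref{a:graph}, and let $\Phi\ge F$, $\alpha=1$ and $\eta>0$. For every $\zeta>0$ there is a network on $\G$, with capacities at least $F$ and affine travel times, for which the solution of \eqref{e:model}--\eqref{e:logit} from the empty state satisfies
\[
\frac F{1+m(\G)}\ \le\ \underline\theta\ \le\ \overline\theta\ \le\ \frac F{1+m(\G)}+\zeta .
\]
\end{thm}
\begin{proof}
The first inequality is Theorem~\ref{t:lower}. For the last, see Appendix~\ref{app:graph}.
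\end{proof}

In this setting, the static guarantee $F$ survives exactly on the graphs without merges. Adding one common road after the two routes of \cite{source} already halves it.

In \eqref{e:model}, as in \cite{source}, the waiting vehicles never try to enter again. The loss does not depend on this convention.

\begin{corol}[Discharging access road]\label{c:access}
Let $\alpha=1$, and replace $\Phi_\Or=\Phi$ by $\Phi_\Or=\min\{n_A/h_A,F_A\}$, where $h_A>0$ and $F_A\ge F$. The queue $n_A$ is bounded for all networks on $\G$ with capacities at least $F$, and all initial states, if and only if $\Phi\le F/(1+m(\G))$.
\end{corol}
\begin{proof}
On any interval where $n_A\ge h_AF$, we have $\Phi_\Or\ge F$. The proof of Theorem~\ref{t:lower} applies there with every $\widehat F_u$ replaced by $F$. If $\Phi\le F/(1+m(\G))$, the queue thus grows by at most a constant on such an interval. Otherwise, apply Theorem~\ref{t:graph} with demand $F_A$ to obtain a network that admits at most $\theta t+C$ vehicles by time $t$, where $\theta<\Phi$. Start it empty, with $n_A(0)>h_AF_A+C$. Then $\Phi_\Or=F_A$ at all times and $n_A\to\infty$.
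\end{proof}

\subsection{Low demand}

Theorem~\ref{t:graph} works on a prescribed graph, at the price of high demand, full penetration and free intercepts $b_l$. If the graph may be chosen, all three restrictions can be dropped.

\begin{thm}[Any load and any penetration rate]\label{t:light}
Let $0<\Phi\le F$, $\alpha\in(0,1]$ and $\eta>0$. For every integer $m\ge1$ and every $\zeta>0$ there is a network satisfying Assumption~\ref{a:graph}, with capacities at least $F$ and calibrated travel times, for which the solution of \eqref{e:model}--\eqref{e:logit} from the empty state satisfies
\[
\overline\theta\ \le\ \frac F{\lfloor F/\Phi\rfloor+m}+\zeta .
\]
This network has $H\le1/\Phi+m/F+\zeta$. Hence the bound $1/H$ of Theorem~\ref{t:lower} is asymptotically attained when $F/\Phi$ is an integer.
\end{thm}
\begin{proof}
See Appendix~\ref{app:light}.
\end{proof}

\begin{corol}[Throughput collapse]\label{c:collapse}
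For all $\Phi,\eta>0$, $\alpha\in(0,1]$ and $\eps\in(0,1)$, there is a network with calibrated travel times and capacities at least $\Phi/\eps$ such that:
\begin{itemize}
\item with any constant routing ratios, the queue is bounded from every initial state;
\item every equilibrium of \eqref{e:model}--\eqref{e:logit} transfers the whole demand;
\item the solution of \eqref{e:model}--\eqref{e:logit} from the empty state has $\overline\theta\le\eps\Phi$.
\end{itemize}
\end{corol}
\begin{proof}
Use Theorem~\ref{t:light} with $F=\Phi/\eps$, $m\ge2/\eps^2$ and $\zeta=\eps\Phi/2$. The first two items follow from Proposition~\ref{p:var}.
\end{proof}

\begin{rem}[Traffic interpretation]
Both constructions consist of long wide roads, called \emph{lines}, joined by short narrow cells. The app sends traffic to the first line that looks fast. About one time unit later, these vehicles reach a stretch whose travel time is sensitive to density, and the app moves on to the next line. The lines are thus used in rotation. Their lengths are such that the platoon leaving one line arrives while the next one is recommended. The platoon fills the narrow cell between the two, and the resulting spillback blocks the origin. The same vehicles do this at each of $m$ merges, and the merges take turns. Apart from small leaks, vehicles leave for the destination only during the last turn. When $\Phi$ is small, several lines first collect the inflow one after the other and release it together, which creates a platoon at nearly full capacity.
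\end{rem}

\section{Conclusion}\label{s:end}

On networks with merges, equilibria do not describe partial demand transfer. All of them can be fully transferring while the trajectory from the empty state loses almost all the demand. The merge depth bounds the loss for any routing. At high demand and full penetration, it gives the exact worst case of logit recommendations on each graph. Proposition~\ref{p:var} points to a remedy: an app that changes each flow $\bar f_l$ at rate at most $\lambda$ secures a throughput of $\varphi-\lambda\sum_lh_l$.

These are worst-case results, and we make no claim about the size of the effect on typical roads. As in \cite{source}, travel times are prescribed functions of the density. It remains open whether the same losses occur when they are derived from the triangular fundamental diagram, as in \cite{game}, or when informed and uninformed vehicles are tracked as separate classes. The exact worst case on a prescribed graph is also open for $\Phi<F$ and for $\alpha<1$.

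\appendix

\section{The rotation of the lines}\label{app:rot}

From now on we choose units so that $F=1$. This appendix isolates the argument common to both constructions.

Fix integers $p,m\ge1$ with $p\varphi\le1$, and numbers $\delta\in(0,1/10)$ and $\Gamma\ge0$. There are $N=p+m-1$ lines. The index $N+1$ stands for the direct way to the destination. Vehicles leaving line $j$ are meant to continue to index $\pi(j)=\max\{j,p\}+1$. Set
\begin{gather*}
w_j=1+4\delta(j-p)^+,\qquad t_j=w_1+\dots+w_j,\qquad t_0=0,\qquad P=t_{N+1},\\
T_j=P+t_{\pi(j)-1}-t_{j-1}+2\delta,\qquad A_1=P-1,\qquad A_j=P-t_j+\tfrac12\quad(2\le j\le N),
\end{gather*}
and $\mu=\delta/(10N)$, $\nu=\varphi\mu$. Here $w_j$ is the nominal length of turn $j$, $P$ is the period, and $T_j$ is the time needed to cross line $j$. Since $w_{\pi(j)}=w_j+4\delta$,
\begin{equation}\label{e:geom}
P+w_j+2\delta\le T_j\le2P-w_j-2\delta,\qquad A_1-w_1\ge4\delta,\qquad A_j-w_j\ge\tfrac12\quad(j\ge2).
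\end{equation}

We consider continuous nonnegative functions that vanish for $t\le0$:
\begin{itemize}
\item $U_j$, for $j\le N+1$, is nondecreasing and counts the vehicles that have entered index $j$;
\item $G_j$ and $V_j$ are nondecreasing and count the vehicles that have reached and left the exits of the lines $k$ with $\pi(k)=j$; both are zero for $j\le p$;
\item $Z_j=G_j-V_j$ is the number of vehicles waiting at these exits;
\item $S_j$, for $j\le N$, is the signal that determines the travel time through line $j$.
\end{itemize}
We write $U[J]$ or $U[a,b]$ for the increment of $U$ on an interval $J=[a,b]$, and set it to zero if $b<a$. Given $\eps>0$, line $j$ is \emph{open} if $S_j\le\nu-\eps$ and \emph{closed} if $S_j\ge\nu+\eps$. Index $N+1$ is always open. \emph{Mode $j$} means that lines $1,\dots,j-1$ are closed and $j$ is open. The following conditions refer to all times $t$ and all intervals $J$ of length $|J|\le2P$.
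\begin{itemize}
\item[(C1)] $U_j[J]\le|J|+\eps$ for all $j$, and $U_j[J]\le\varphi|J|+\eps$ for $j\le p$.
\item[(C2)] If mode $j\le N$ holds on $J$, then $U_j[J]\ge\varphi|J|-\eps$.
\item[(C3)] If mode $j$ holds on $J$ and $i>j$, then $U_i[J]\le\eps+\sum_{k\le i,\,k\ne j}V_k[J]$.
\item[(C4)] If lines $1,\dots,j$ are closed on $J$, then $U_j[J]\le\eps+\sum_{k\le j}V_k[J]$.
\item[(C5)] If mode $j$ holds and $Z_j\ge\eps$ on $J$, then $V_j[J]\ge|J|-\eps$.
\item[(C6)] $G_j[J]\le\eps+\sum_{k:\,\pi(k)=j}U_k[J-T_k]$.
\item[(C7)] $-\eps\le S_j(t)-U_j[t-A_j,t-w_j]\le\eps+\Gamma\,U_j[t-T_j-\delta,t-T_j]$.
\end{itemize}
Constants in $\Oe$ depend only on $p,m,\varphi,\delta,\Gamma$. In particular, they are uniform in time.

\begin{prop}[Sustained rotation]\label{p:rot}
If \textup{(C1)--(C7)} hold with $\eps$ small enough, then $Z_j\le P$ for all $j$ at all times, and
\[
\limsup_{t\to\infty}\frac{U_{N+1}(t)}t\le\frac{w_{N+1}}P+\Oe .
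\]
\end{prop}

Note that $w_{N+1}/P\to1/(p+m)$ as $\delta\to0$.

\begin{proof}
A property holds \emph{essentially} on $[a,b]$ if it holds on $[a+\Oe,b-\Oe]$. For each cycle $c\ge0$ we construct times $\sigma_0^c<\dots<\sigma^c_{N+1}=\sigma_0^{c+1}$, with $\sigma_0^0=\Oe$ and $\sigma_0^{c+1}=\sigma_0^c+P+\Oe$. We call $[\sigma_{j-1}^c,\sigma_j^c]$ a \emph{turn} of $j$. A \emph{gap} of $j$ is the interval between two consecutive turns, or the time before the first turn. We prove by induction on $j$ that:
\begin{itemize}
\item[(a)] if $j\le N$, each turn of $j$ has length in $[w_j,w_j+2\mu]$, mode $j$ holds essentially on it, and line $j$ is essentially closed on $[\sigma_j^c,\sigma_0^{c+1}]$;
\item[(b)] $U_j$ and $V_j$ increase by $\Oe$ on each gap of $j$, and $Z_j\le P$.
\end{itemize}
For each $j$ we use an inner induction on $c$. References to negative cycles concern the empty network.

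By (a), $\sigma_j^c-\sigma_0^c\in[t_j,t_j+\delta/5]$. So, over three consecutive cycles, differences between the times already constructed are within $\delta/4$ of their nominal values. The bounds on $T_j$ in \eqref{e:geom} then give the following fact.
\begin{itemize}
\item[$(*)$] If $t$ is within $\delta/4$ of $[\sigma_{j-1}^c,\sigma_{j-1}^c+w_j]$, then $[t-T_j-\delta,t-T_j]$ lies between the turns of $j$ in cycles $c-2$ and $c-1$, at distance at least $\delta/2$ from both.
\end{itemize}

\textbf{Step 1: the first line.} We recenter the time in each cycle, so that errors do not accumulate. Put $e=(4+\Gamma)\eps/\varphi$, $\hat\sigma^0=0$ and $\hat\sigma^{c+1}=\sigma_0^c+P$. We find $\sigma_0^c$ within $3e$ of $\hat\sigma^c$ such that, with $\sigma_1^c=\sigma_0^c+1+\mu$,
\begin{equation}\label{e:master}
\text{line 1 is open on }[\hat\sigma^c+2e,\ \sigma_1^c-e]\text{ and closed on }[\sigma_1^c+e,\ \hat\sigma^{c+1}-2e].
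\end{equation}
Since $V_1=0$, (C4) bounds the inflow during each closed interval by $\eps$. So \eqref{e:master} implies (a) and (b) for $j=1$.

Assume \eqref{e:master} for the earlier cycles, and write $\hat\sigma=\hat\sigma^c$. Let $t\in[\hat\sigma+2e,\hat\sigma+1+\delta/4]$. Fact $(*)$ also holds with $\hat\sigma$ in place of $\sigma_0^c$, so the last term of (C7) is at most $\Gamma\eps$. Moreover, $t-A_1\ge\sigma_1^{c-1}-\mu+2e$. By (C1) and (C4),
\[
U_1[t-A_1,\hat\sigma-2e]\le\nu-\varphi e+2\eps,
\]
and this increment is at most $\eps$ if $t\ge\hat\sigma+\frac12$. For $t\le\hat\sigma+1-2e$, (C7) now gives $S_1\le\nu-\varphi e+(3+\Gamma)\eps=\nu-\eps$, so the line is open.

Define $\sigma_0^c$ by $U_1[\hat\sigma-2e,\hat\sigma+2e]=\varphi(\hat\sigma+2e-\sigma_0^c)$. By (C1), $|\sigma_0^c-\hat\sigma|\le3e$. By (C1) and (C2),
\begin{equation}\label{e:cross}
\big|U_1[\hat\sigma-2e,\ \sigma_0^c+\mu\pm e]-(\nu\pm\varphi e)\big|\le\eps .
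\end{equation}
With the minus sign, this gives $S_1\le\nu-\varphi e+(3+\Gamma)\eps$ on $[\hat\sigma+1-2e,\sigma_1^c-e]$ as well. The first half of \eqref{e:master} follows.

Next let $t\in[\sigma_1^c+e,\hat\sigma^{c+1}-2e]$. If $t-A_1\le\hat\sigma-2e$, then \eqref{e:cross} with the plus sign gives $U_1[t-A_1,t-1]\ge\nu+\varphi e-\eps$. Otherwise, $[t-A_1,t-1]$ starts in $[\hat\sigma-2e,\sigma_1^c-\mu-2e]$ and has length at least $4\delta$. It then overlaps the first interval in \eqref{e:master} for a time at least $\mu+e$, and (C2) gives the same bound. By (C7), the line is closed.

\textbf{Step 2: the exits empty in time.} Let $j>p$, and assume (a) and (b) for smaller indices. If $\pi(k)=j$, the turn of $k$ in cycle $c-1$, shifted by $T_k$, lies in $[\sigma+\delta,\sigma+w_j-\delta]$, where $\sigma=\sigma_{j-1}^c$. By (C6) and (b), $G_j$ increases by $\Oe$ between consecutive intervals of this form, and before the first one. By (C6), (C1) and $p\varphi\le1$, we also have $G_j[J]\le|J|+\Oe$.

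Put $t^*=\sigma+w_j-\delta/2$. Suppose that $Z_j(\sigma)\le\delta$ and that mode $j$ holds on $[\sigma+\Oe,t^*]$. If $Z_j\ge\eps$ on this whole interval, then by (C5) at least $w_j-\delta/2-\Oe$ vehicles leave. This is impossible, since at most $\delta+w_j-2\delta+\Oe$ are available. So there is a last time $t'$ in the interval at which $Z_j\le\eps$. Applying (C5) on $[t',t^*]$ gives $Z_j(t^*)=\Oe$, with a constant that does not depend on $Z_j(\sigma)$. Consequently,
\begin{equation}\label{e:drain}
V_j[t^*,\sigma_{j-1}^{c+1}]=\Oe,\qquad Z_j(\sigma_{j-1}^{c+1})=\Oe\le\delta,
\end{equation}
and $Z_j\le w_j\le P$ on $[\sigma,\sigma_{j-1}^{c+1}]$. In cycle $0$, both $V_j(\sigma)$ and $Z_j(\sigma)$ are $\Oe$, because $G_j(\sigma)$ is.

\textbf{Step 3: lines $2,\dots,N$.} Assume (a) and (b) for indices below $j$. For a constant multiple $e_j$ of $\eps$, chosen below, we show that line $j$ is open on $[\sigma_{j-1}^c,\sigma_j^c-e_j]$ and closed on $[\sigma_j^c+e_j,\sigma_0^{c+1}]$. Assume this and \eqref{e:drain} for the earlier cycles, and write $\sigma=\sigma_{j-1}^c$. Until $e_j$ is chosen, the constants in $\Oe$ do not depend on it. First,
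\begin{equation}\label{e:stray}
U_j[\sigma_j^{c-1}+e_j,\ \sigma]=\Oe .
\end{equation}
Indeed, up to $\sigma_0^c$ we use (C4), and on the turns of $1,\dots,j-1$ we use (C3). The increments of $V_k$ that appear are $\Oe$, by (b) if $k<j$ and by \eqref{e:drain} if $k=j$. The pieces of length $\Oe$ at the ends of the turns are covered by (C1).

Let $t\in[\sigma,\sigma+w_j+\delta/4]$. The nominal value of $\sigma-A_j-\sigma_j^{c-1}$ is $t_{j-1}-\frac12\ge\frac12$, and $A_j\ge w_j+\frac12$. So $t-A_j$ lies in the interval of \eqref{e:stray}. The last term of (C7) is $\Oe$, by $(*)$ and \eqref{e:stray} for cycle $c-1$. Therefore
\[
S_j(t)=U_j[\sigma,t-w_j]+\Oe .
\]
In particular, line $j$ is open on $[\sigma,\sigma+w_j]$, and mode $j$ holds essentially there. Step~2 gives \eqref{e:drain} for cycle $c$; for $j\le p$ it is trivial. By (C2),
\begin{equation}\label{e:rate}
U_j[J]\ge\varphi|J|-\Oe\qquad\text{for }J\subset[\sigma,\sigma+w_j].
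\end{equation}
Let $\sigma_j^c$ be the first $t$ with $U_j[\sigma,t-w_j]=\nu$. By (C1) and \eqref{e:rate}, $\sigma_j^c-\sigma-w_j\in[\nu-\eps,2\mu]$. On $[\sigma,\sigma_j^c-e_j]$ we then have $S_j\le\nu-\varphi e_j+\Oe$.

Now let $t\in[\sigma_j^c+e_j,\sigma_0^{c+1}]$. If $t-A_j\le\sigma$, then (C7) and \eqref{e:rate} give $S_j\ge\nu+\varphi e_j-\Oe$. Otherwise, $[t-A_j,t-w_j]$ starts in $[\sigma,\sigma+w_j-\frac12+\frac\delta4]$ and has length at least $\frac12$. In that case $S_j\ge\varphi/4-\Oe>\nu+\eps$. Taking $e_j$ to be a large multiple of $\eps$, the same for all cycles, proves (a). Statement (b) follows from \eqref{e:stray}, (C1) and Step~2.

\textbf{Step 4: the destination.} By (a), mode $N+1$ holds essentially on $[\sigma_N^c,\sigma_0^{c+1}]$. The length of this interval is between $w_{N+1}-\delta/4$ and $w_{N+1}+\Oe$. So Step~2 applies with $j=N+1$ in every cycle. As in \eqref{e:stray}, (C3) then gives $U_{N+1}[\sigma_0^c,\sigma_N^c]=\Oe$. By (C1), $U_{N+1}$ increases by at most $w_{N+1}+\Oe$ in each cycle, and cycles last $P+\Oe$.
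\end{proof}

\section{Building blocks}\label{app:blocks}

The parameters are chosen in this order: $\delta$, $\Gamma$, $\eps$, an integer $K\ge1$, and a small time $h$. We write $o(1)$ for quantities that tend to zero with $h$, uniformly in time and over intervals of length at most $2P$. Define
\begin{equation}\label{e:beta}
\beta_j=\Big(\frac{4(P+1)}\eps\Big)^{N-j}\ge1,\qquad\text{so that}\qquad(P+1)\sum_{k=j+1}^N\beta_k\le\frac{\beta_j\eps}3 .
\end{equation}

\subsection{Travel times and noise}

To make all travel times strictly increasing, we add to each a term proportional to the content of the cell. The coefficients are so small that these terms total less than $h/2$ over the network. We say that a cell $l$ is \emph{rejected} if $\kappa_l\ge\kappa_k+h/2$ for another cell $k$ with the same tail. Finally, we take $\eta$ so small that the logit fraction in \eqref{e:logit} is at most $h$ for every rejected cell.

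This choice of $\eta$ is no restriction. Multiplying all lengths and travel time functions by $\lambda$ has the same effect as dividing $\eta$ by $\lambda$ and rescaling time. It preserves capacities, throughput and calibration.

\subsection{Lines}

A \emph{wide cell} has capacity $h^{-1/2}$, free-flow time $h$, and room for $2P$ vehicles. Its critical content is $\sqrt h$. Line $j$ is a chain of $\lceil T_j/h\rceil$ wide cells followed by one more wide cell, its \emph{exit cell}. Its \emph{sensor} consists of the cells numbered $\lfloor w_j/h\rfloor+1$ to $\lfloor A_j/h\rfloor$. The functions $G_j,V_j,Z_j$ refer to the exit cells. The inflow of a line will never exceed $K$, and we take $h^{-1/2}\ge2K$.

We analyze the system in which exit cells accept all the flow offered to them, with their travel times held constant beyond the jam density. Proposition~\ref{p:rot} will show that they never hold more than $P$ vehicles. Their true supply is then at least $h^{-1/2}/2\ge K$, so the solution also solves the original system.

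The cells of the chain have inflow at most $K$. They therefore stay in free flow and obey linear equations. The number of vehicles that have left the $k$-th cell by time $t$ is $\mathbb E\,U_j(t-\xi)$, where $\xi$ is a sum of $k$ independent exponential variables of mean $h$. Since $\mathbb E|\xi-kh|\le h\sqrt k$, this number is
\begin{equation}\label{e:delay}
U_j(t-kh)+o(1)\qquad\text{for bounded }kh .
\end{equation}
This proves (C6) for small $h$. It also shows that the sensor holds $U_j[t-A_j,t-w_j]+o(1)$ vehicles.

\subsection{Short cells}

A \emph{short cell} has capacity $1$, free-flow time $h$, and room for $2h$ vehicles. The number of short cells and the degrees of the nodes will not depend on $h$. So the short cells store $o(1)$ vehicles in total. Also, $\Phi_u=\mathcal O(h^{-1/2})$, so a cell with $R_l\le h$ has inflow $o(1)$. For any cell, put $y_l=(1-s_l)^+$.

\begin{lem}[Short cells]\label{l:short}
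Let $|J|\le2P$.
\begin{itemize}
\item[(i)] If all cells on a path of short cells from $\Or$ have ratio $1-o(1)$ on $J$, then each of them satisfies $\int_Jd_l\ge\varphi|J|-o(1)$.
\item[(ii)] Let $l$ be a short cell whose head is not a merge, and let $k$ run over the cells leaving that head. Then $\fout_l\ge d_l-\sum_kR_ky_k$ and $\int_Jy_l\le h+\sum_k\int_JR_ky_k$.
\item[(iii)] Suppose that the exit cells counted in $Z_j$ enter one node, whose other entering cells are short. Let $l$ be a short cell leaving that node. If $R_l=1-o(1)$ and $Z_j\ge\eps$ on $J$, then $V_j[J]\ge|J|-\int_Jy_l-o(1)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Let $z_l=(\varphi-d_l)^+$. Let $z$ be the same quantity for the preceding cell, with $z=0$ at the origin. Where $z_l>0$ we have $s_l=1$ and $\fin_l\ge\varphi-z-o(1)$. Hence $h\dot z_l\le z-z_l+o(1)$ almost everywhere. This gives $\int_Jz_l\le\int_Jz+o(1)$, and we conclude by induction along the path.

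(ii) The first bound follows from $\min\{R_kd_l,s_k\}\ge R_kd_l(1-y_k)$ and $d_l\le1$. Where $y_l>0$ we have $y_l=n_l/h-1$, $d_l=1$ and $\fin_l\le1-y_l$. Hence $h\dot y_l\le\sum_kR_ky_k-y_l$ almost everywhere, and we integrate. If the head is $\De$, the same holds with empty sums.

(iii) For small $h$, one of the exit cells is above its critical content and has demand $h^{-1/2}$. So $l$ receives $s_l=1-y_l$. By \eqref{e:model}, the exit cells provide a fraction $1-o(1)$ of the flow through the node.
\end{proof}

\section{Proof of Theorem~\ref{t:graph}}\label{app:graph}

Here $\varphi=1$. Assume first that $m=m(\G)\ge1$. Take $p=K=1$ and $\Gamma=0$, so that $N=m$. The ratios $r^0$ are uniform at each node.

\subsection{The network}

Choose a path $\Pi$ from $\Or$ to $\De$ with merges $u_1,\dots,u_m$, in this order. Let $g_j$ be the road of $\Pi$ entering $u_j$. For each node other than $\Or$, select one entering road. At $u_j$ select a road other than $g_j$, and at $\De$ select the last road of $\Pi$. The selected roads form a spanning tree directed away from $\Or$.

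Make $g_j$ a short cell followed by line $j$, and make every other road a single short cell. For $j\le m$, let $Q_j$ be the tree path from $\Or$ to the tail of $g_j$, followed by the short cell of $g_j$. Let $Q_{m+1}$ be the tree path to $\De$. Then $U_j$ is the cumulative outflow of the last cell of $Q_j$. The paths $Q_j$ form a tree, and we call the short cells outside it \emph{spare}. We use two facts.
\begin{itemize}
\item $Q_{j+1}$ passes through $u_j$ and then follows $\Pi$ without meeting another merge. Indeed, the intermediate nodes of $\Pi$ other than the $u_j$ have only one entering road.
\item If $u_k$ lies on $Q_j$, then $k<j$, by acyclicity. For the same reason, any path visits the lines in increasing order.
\end{itemize}

Let $S_j$ be the content of the sensor of line $j$. Condition (C1) holds because short cells have capacity $1$, and (C7) follows from \eqref{e:delay}. In particular, $|S_j-\nu|\le P+1$.

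Give each sensor cell $l$ of line $j$ the weight $\beta_jn_l$, and its exit cell the weight $-\beta_j\nu$. Give spare cells a constant weight larger than $1+2(P+1)\sum_j\beta_j$, and all other cells weight zero. Apart from the small term of Appendix~\ref{app:blocks}, the travel time of a cell from $u$ to $u'$ is its weight plus $\psi(u')-\psi(u)$. Here $\psi$ increases along a topological order, fast enough to make all intercepts positive. These travel times are affine. The function $\psi$ cancels when paths from the same node to $\De$ are compared.

\subsection{The recommendations}

From each node of the paths $Q_j$, the destination can be reached without spare cells. So the spare cells leaving these nodes are always rejected, and all spare cells together carry $o(1)$ vehicles during $J$.

Consider a path to $\De$ without spare cells, starting at a node of some $Q_i$. If its first line is $k$, it reaches that line along $Q_k$, and by \eqref{e:beta} its weight is within $\beta_k\eps/3$ of $\beta_k(S_k-\nu)$. Thus, for $j\le m$, its weight is
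\begin{itemize}
\item at most $-\frac23\beta_j\eps$, if its first line is $j$ and is open;
\item at least $\frac23\beta_j\eps$, if its first line has index at most $j$ and is closed;
\item at most $\frac13\beta_j\eps$ in absolute value, if it uses no line of index at most $j$.
\end{itemize}
It follows that, in mode $j\le m+1$, every cell that branches off $Q_j$ is rejected. Hence the cells of $Q_j$ have ratio $1-o(1)$.

\subsection{The remaining conditions}

Condition (C2) follows from Lemma~\ref{l:short}(i), since the last cell of $Q_j$ discharges its whole demand.

For (C3), take the first cell of $Q_i$ that is not on $Q_j$. It is rejected in mode $j$. Beyond it, $Q_i$ receives additional vehicles only from spare cells and from exit cells at nodes $u_{k-1}$ outside $Q_j$. By the two facts above, these have $k\le i$ and $k\ne j$. Conservation of vehicles gives (C3).

For (C4), let $u$ be the last node of $Q_j$ that lies on some $Q_i$ with $i>j$, and let $l$ be the next cell of $Q_j$. Any path that starts with $l$ and has no spare cells has a first line of index at most $j$, which is closed. A path that continues along $Q_i$ uses no such line. So $l$ is rejected, and conservation of vehicles beyond $l$ gives (C4).

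For (C5), apply Lemma~\ref{l:short}(ii) backwards along $Q_j$, from its last cell to the cell $l$ leaving $u_{j-1}$. This gives $\int_Jy_l=o(1)$, and Lemma~\ref{l:short}(iii) concludes.

Proposition~\ref{p:rot} now yields $\overline\theta\le w_{m+1}/P+\Oe+o(1)$. This is below $1/(1+m)+\zeta$ when $\delta$, $\eps$ and $h$ are small. If $m(\G)=0$, make every road a short cell and give a large constant weight to all roads outside one path from $\Or$ to $\De$. Then $\overline\theta\le1+o(1)$. \qed

\section{Proof of Theorem~\ref{t:light}}\label{app:light}

Here $\varphi=\Phi\le1$. Take $p=\lfloor1/\Phi\rfloor$ and $\Gamma=N(2P+2)/\delta^2$. Put $q=1-\alpha/2$, and choose $K$ with $8Pq^K\le\eps$.

With calibrated travel times, a long line is never recommended over a short road with the same ends. We therefore give each line an \emph{escape road} to the destination. The escape makes the line attractive, but its travel time rises so quickly that it carries very little traffic.

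\subsection{The network}

The \emph{main road} is a chain of short cells starting at $\Or$. After $\Or$, it passes through $K$ ramp nodes of line $1$, then $K$ ramp nodes of line $2$, and so on. For each $j\ge p$, a node $u_j$ is inserted after the ramp nodes of line $j$. Line $j$ ends at $u_{\pi(j)-1}$. After $u_N$ comes one more short cell, whose cumulative outflow is $U_{N+1}$. It is followed by a final cell to $\De$, with capacity $h^{-1/2}$ and free-flow time $E=\beta_1+2P+1$.

The first cell of line $j$ is replaced by $K$ wide cells, the \emph{ramps}. They start at the $K$ ramp nodes of the line and end at a common node. Their total content obeys the same linear equation as a single cell, so \eqref{e:delay} still holds.

The escape of line $j$ starts at the tail of its exit cell. It consists of $\lceil\delta/h\rceil$ wide cells, with total content $X_j$, followed by one cell of capacity $h^{-1/2}$ that ends at $\De$. We choose the length of this last cell so that the free-flow time through a ramp, the line and the escape is $E-\beta_j\nu$. The escapes and the final cell have inflow at most $K$ and stay in free flow.

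All intercepts equal the free-flow times. Each vehicle in the sensor of line $j$ adds $\beta_j$ to the travel time, and each vehicle counted in $X_j$ adds $\Gamma\beta_j$. Ramps and the first cells of the escapes have $r^0_l=h$, so their ratio is at most $h$ when they are rejected.

Let $S_j$ be the content of the sensor plus $\Gamma X_j$. Up to $h/2$, the travel time through a ramp, line $j$ and its escape is
\begin{equation}\label{e:bait}
E+\beta_j(S_j-\nu).
\end{equation}
Applying \eqref{e:delay} to the escape and then to the line gives $X_j(t)\le U_j[t-T_j-\delta,t-T_j]+o(1)$. This proves (C7).

The roots are the origin, the $m$ nodes $u_p,\dots,u_N$, and the common ends of the ramps. Their values of $\widehat F$ are $\Phi$, $1$ and $h^{-1/2}$, respectively. Hence $H\le1/\Phi+m+N\sqrt h$.

\subsection{The recommendations}

Let $\ell(u)$ be the least current travel time from $u$ to $\De$. Let $u^*$ be the node of the main road that follows the ramp nodes of line $j$. A path from $u^*$ ends through the final cell or through the escape of a later line. Driving along the short cells takes time $o(1)$. Using \eqref{e:beta}, we get
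\[
E-\tfrac13\beta_j\eps\le\ell(u^*)\le E+o(1),\qquad\ell(u^*)\le\ell(u_{\pi(j)-1})+o(1).
\]

Suppose that line $j$ is closed. By \eqref{e:bait}, a path through one of its ramps takes at least $\min\{E+\eps,\,T_j+\ell(u_{\pi(j)-1})\}$. Staying on the main road up to $u^*$ takes $\ell(u^*)+o(1)$. So the ramps of a closed line are rejected.

Suppose that line $j$ is open, and consider one of its ramp nodes. Taking the ramp and the escape takes at most $E-\beta_j\eps+h/2$, which is less than $\ell(u^*)-\eps/2$. Taking a later ramp of the same line is slower by at least $h/2$, because it adds a short cell. So the main road is rejected at this node. The ramp has ratio at least $\alpha(1-h)\geq\alpha/2$, and the main road has ratio at most $q$.

\subsection{The remaining conditions}

Condition (C4) holds because the ramps of a closed line are rejected. For (C1), let $l_j$ be the short cell entering the first ramp node of line $j$. During $J$, all but $o(1)$ of the vehicles entering the line come through $l_j$, which has capacity $1$. If $j\le p$, there is no merge upstream, so at most $\Phi|J|+o(1)$ vehicles come through $l_j$. The bound for $U_{N+1}$ is immediate.

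Let line $j$ be open on $J$. Ramps never refuse vehicles. Hence, at each of the ramp nodes, at most a fraction $q$ of the passing flow stays on the main road. At most $q^K|J|+o(1)$ vehicles go beyond the last ramp node, and conservation of vehicles gives (C3).

Applying Lemma~\ref{l:short}(ii) backwards through the $K$ ramp nodes gives
\[
\int_Jy_{l_j}\le q^K|J|+o(1),\qquad\int_J\big(d_{l_j}-\fout_{l_j}\big)\le q^K|J|+o(1).
\]
For $p<j\le N$, the cell $l_j$ leaves $u_{j-1}$. The first bound and Lemma~\ref{l:short}(iii) then give (C5). For $j=N+1$, the cell leaving $u_N$ has $\int_Jy_l\le h$, and (C5) follows in the same way.

In mode $j$, all earlier ramps are rejected, so Lemma~\ref{l:short}(i) applies to $l_j$. Together with the second bound, it gives $U_j[J]\ge\varphi|J|-2q^K|J|-o(1)$. This is (C2).

\subsection{The flow on the escapes}

From the start of escape $j$, the destination is reached through the exit cell in time at most $E+o(1)$. The escape takes at least $E-\beta_j\nu-T_j-h+\Gamma\beta_jX_j$. Since $\beta_j\ge1$, $\nu\le1$ and $T_j\le2P$, the escape is rejected whenever $X_j\ge X^*:=(2P+2)/\Gamma$. Its inflow is then at most $hK$.

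By linearity, the vehicles that have entered since the last time with $X_j\le X^*$ contribute at most $hK(\delta+h)$ to $X_j$. So $X_j\le X^*+o(1)$ at all times. For each wide cell of the escape, $\int_0^tn_l$ equals $h$ times its cumulative outflow, and the last of these cells has the smallest cumulative outflow. Thus at most $\delta^{-1}\int_0^tX_j$ vehicles reach $\De$ through this escape by time $t$. Together, the escapes contribute at most $NX^*/\delta+o(1)=\delta+o(1)$ to the throughput.

By Proposition~\ref{p:rot},
\[
\overline\theta\le\frac{w_{N+1}}P+\delta+\Oe+o(1).
\]
This is below $1/(p+m)+\zeta$ when $\delta$, $\eps$ and $h$ are small. \qed

\begin{thebibliography}{99}

\bibitem{source} T. Toso, P. Frasca, and A. Y. Kibangou, ``Potential detrimental effects of real-time route recommendations in traffic networks,'' arXiv:2303.17923.

\bibitem{daganzo1998} C. F. Daganzo, ``Queue spillovers in transportation networks with a route choice,'' \emph{Transportation Science}, vol.~32, no.~1, pp.~3--11, 1998.

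\bibitem{game} T. Toso, P. Frasca, and A. Y. Kibangou, ``Selfish routing on transportation networks with supply and demand constraints,'' arXiv:2412.20449.

\bibitem{delay} T. Toso, A. Y. Kibangou, and P. Frasca, ``Impact on traffic of delayed information in navigation systems,'' \emph{IEEE Control Systems Letters}, vol.~7, pp.~1500--1505, 2023.

\bibitem{bianchin} G. Bianchin and F. Pasqualetti, ``Navigation systems may deteriorate stability in traffic networks,'' \emph{IEEE Open Journal of Control Systems}, vol.~3, pp.~239--252, 2024.

\bibitem{garjani} S. Garjani, A. Cherukuri, B. Jayawardhana, and N. Monshizadeh, ``Stability of information-based routing in dynamic transportation networks,'' arXiv:2601.13066.

\bibitem{lovisari} E. Lovisari, G. Como, A. Rantzer, and K. Savla, ``Stability analysis and control synthesis for dynamical transportation networks,'' arXiv:1410.5956.

\bibitem{israel} J. Israel and L. Sering, ``The impact of spillback on the price of anarchy for flows over time,'' arXiv:2007.04218.

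\bibitem{graf} L. Graf and T. Harks, ``The price of anarchy for instantaneous dynamic equilibria,'' arXiv:2007.07794.

\bibitem{senge} S. Senge, ``LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026,'' arXiv:2612.01141.

\bibitem{newell} G. F. Newell, ``A simplified theory of kinematic waves in highway traffic, part I: General theory,'' \emph{Transportation Research Part B}, vol.~27, no.~4, pp.~281--287, 1993.

\bibitem{kumar} P. R. Kumar and T. I. Seidman, ``Dynamic instabilities and stabilization methods in distributed real-time scheduling of manufacturing systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~35, no.~3, pp.~289--298, 1990.

\bibitem{dai} J. G. Dai and J. H. Vande Vate, ``The stability of two-station multitype fluid networks,'' \emph{Operations Research}, vol.~48, no.~5, pp.~721--744, 2000.

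\bibitem{daganzo1994} C. F. Daganzo, ``The cell transmission model: A dynamic representation of highway traffic consistent with the hydrodynamic theory,'' \emph{Transportation Research Part B}, vol.~28, no.~4, pp.~269--287, 1994.

\end{thebibliography}

\end{document}
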